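# Minimax rates for sparse covariance matrices with incomplete heavy-tailed data under every missingness pattern

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a covariance matrix with $s$ nonzero entries per row, the known error bound from incomplete data is $s\sqrt{(\log p)/n^*_{\min}}$, where $n^*_{\min}$ is the smallest pairwise sample size. Its optimality is known only in the worst case over missingness patterns. This paper determines the minimax spectral norm risk for each fixed pattern, up to a factor $\log(2s)(\log p)^{3/2}$, when linear forms of the data have bounded fourth moments. The rate is attained in polynomial time by correcting a thresholded pilot estimator, and the result extends to all $\ell_\omega$ operator norms. The correction is necessary. If $s$ variables are recorded only in a subsample, a subsample of size about $s^{3/2}$ is necessary and sufficient for consistency, whereas every estimator that treats pairs of variables separately needs size $s^2$.

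**Keywords:** sparse covariance matrix; incomplete data; missingness pattern; heavy tails; minimax rate

**Mathematics Subject Classification:** 62H12, 62C20, 62D10

## 1. Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a random vector $\mathbf X\in\mathbb R^p$ with covariance matrix $\Sigma=(\sigma_{uv})$. If each row of $\Sigma$ has at most $s$ nonzero entries and $\mathbf X$ is sub-Gaussian, thresholding has spectral norm error $s\sqrt{(\log p)/n}$ (Bickel and Levina [1]). Cai and Zhou [2] proved that this is optimal for large $p$. Avella-Medina et al. [3] reached the same rate under four moments by thresholding a *pilot estimator*, that is, an estimator with uniformly small entrywise error.

For incomplete data, put $S_{iu}=1$ if $X_{iu}$ is observed and $S_{iu}=0$ otherwise, and write

$$n^*_{uv}=\sum_{i=1}^nS_{iu}S_{iv},\qquad n^*_{\min}=\min_{u,v}n^*_{uv}.$$

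**Assumption 1.1.** *The pattern $\mathbf S=(S_{iu})$ is observed and independent of the sample. All statements are conditional on $\mathbf S$.*

Cai and Zhang [4] obtained the rate $s\sqrt{(\log p)/n^*_{\min}}$ for sub-Gaussian data. Li and Wang [5] extended it to bounded fourth moments through generalized pilot estimators. The optimality statements in both papers rest on [4, Proposition 3.1], which takes a supremum over all patterns with $n^*_{\min}\ge n_0$, including the complete sample of size $n_0$. This does not say what can be achieved with the pattern actually observed. The risk for that pattern could lie anywhere between $1/\sqrt{n^*_{\min}}$ and $s\sqrt{(\log p)/n^*_{\min}}$. Work on random patterns [6–9] gives entrywise bounds or bounds involving an effective rank, and does not close this gap.

We use the following model.

**Assumption 1.2.** *$\mathbb E|y^T(\mathbf X-\mathbb E\mathbf X)|^4\le|y|_2^4$ for all $y\in\mathbb R^p$.*

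The mean is unknown, and any other known moment bound reduces to this one by scaling. Multivariate $t$ laws with more than four degrees of freedom and bounded spectrum are covered. Assumption 1.2 is stronger than the coordinatewise condition in [5]. Proposition 5.1 shows that the rates below are unattainable under that condition alone.

Fix an integer $1\le s<p$ and $0\le\eta\le\sqrt{(\log p)/n}$. Let $\mathcal P(s,\eta)$ be the set of laws satisfying Assumption 1.2 and

$$\max_v\sum_{u\ne v}\min\{1,|\sigma_{uv}|/\eta\}\le s. \tag{1.1}$$

For $\eta=0$ the summand means $\mathbf 1\{\sigma_{uv}\ne0\}$. Positive $\eta$ accommodates the class of [4, 5]; see Remark 4.2. With $\|\cdot\|_\omega$ the $\ell_\omega$ operator norm, define

$$R_\omega=\inf_{\hat\Sigma}\sup_{\mathcal P(s,0)}\big(\mathbb E\|\hat\Sigma-\Sigma\|_\omega^2\big)^{1/2}.$$

Conjugate exponents give the same risk by transposition, so we take $1\le\omega\le2$ throughout.

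Our aim is to determine $R_\omega$ as a function of $\mathbf S$. Let $\Pi_s$ be the set of nonnegative $p\times p$ matrices $\pi$ with zero diagonal, not necessarily symmetric, such that

$$\max_u\sum_v\pi_{uv}\le s,\qquad\max_v\sum_u\pi_{uv}\le s,\qquad\max_u\sum_v\pi_{uv}^2\le1.$$

Put $d_{uv}=(n^*_{uv}\vee1)^{-1/2}$ and

$$\Psi_\omega=\max_{\pi\in\Pi_s}\big\|(\pi_{uv}d_{uv})_{p\times p}\big\|_\omega .$$

Our main result is that, for all $n,p,s$ and **every** pattern,

$$c\min\{1,\Psi_2\}\le R_2\le C\log(2s)(\log p)^{3/2}\min\{1,\Psi_2\}, \tag{1.2}$$

with absolute constants $c,C>0$. To our knowledge this is the first such characterization.

Several ingredients have precedents. The lower bound tests one row at a time, as in [2], using the second moment method [10]. The estimator uses masked covariance estimation [11], Minsker's iterated matrix truncation [12], and cross-product estimates of squared norms [13]. Selecting entries in groups is the idea of block thresholding [14]. Here the groups are chosen from the data, by adapting graph cores [15] and parallel vertex deletion [16].

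Section 2 constructs the estimator and Section 3 bounds its error in probability. Section 4 proves the lower bound and (1.2). Section 5 evaluates the rate for common patterns and shows that the estimators of [4, 5] can lose a power of $s$.

For a set $E$ of index pairs, $A_E$ denotes the matrix $A$ with its entries outside $E$ set to zero. The relation $x\lesssim y$ means $x\le Cy$, where $C$ depends at most on the confidence exponent $L$ introduced below.

## 2. Corrected pilot estimator

We first introduce a version of $\Psi_\omega$ that is easy to compute.

**Definition 2.1.** *Let $E$ be a set of ordered off-diagonal pairs and $b$ a positive integer. A $b$-core of $E$ consists of nonempty sets $U,V\subseteq\{1,\dots,p\}$, possibly overlapping, such that $E\cap(U\times V)$ has at least $b^2/s^2$ pairs in each row $u\in U$ and at least $b$ pairs in each column $v\in V$.*

*For $b\le\min\{s^2,p-1\}$, let $t_b$ be the least integer $t\ge1$ for which $\{(u,v):u\ne v,\ n^*_{uv}\le t\}$ has a $b$-core. Put*

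$$w_\omega(b)=\min\{b,s\}^{2/\omega-1}b^{1-1/\omega},\qquad\psi_\omega=\max_{b\le\min\{s^2,p-1\}}\frac{w_\omega(b)}{\sqrt{t_b}}.$$

**Remark 2.1.** We have $n^*_{\min}\vee1=t_1\le t_2\le\cdots$ and $\psi_2=\max_b\sqrt{b/t_b}$. The rate of [4, 5] corresponds to replacing $b$ by $s^2$ and $t_b$ by $t_1$. Proposition A.1 in the Appendix shows that

$$\psi_\omega\lesssim(\log p)^{1/\omega}\Psi_\omega. \tag{2.1}$$

**Lemma 2.1.** *One can decide in polynomial time whether $E$ has a $b$-core. If it has none, one obtains a partition $E=E_r\cup E_c$ in which each row of $E_r$ has fewer than $b^2/s^2$ pairs and each column of $E_c$ has fewer than $b$ pairs.*

*Proof.* Repeatedly delete a row with fewer than $b^2/s^2$ remaining pairs, placing them in $E_r$, or a column with fewer than $b$ remaining pairs, placing them in $E_c$. No row or column of a core is ever deleted. If the procedure stops while pairs remain, the remaining rows and columns form a core. □

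For a block $I\subseteq\{1,\dots,n\}$ with $m_{uv}=\sum_{i\in I}S_{iu}S_{iv}\ge2$ for all $u,v$, define $\hat\Sigma^I$ by

$$\hat\sigma^I_{uv}=\frac1{m_{uv}(m_{uv}-1)}\sum_{i,j\in I,\ i<j}S_{iu}S_{iv}S_{ju}S_{jv}(X_{iu}-X_{ju})(X_{iv}-X_{jv}).$$

**Lemma 2.2.** *Under Assumptions 1.1 and 1.2, $\mathbb E\hat\Sigma^I=\Sigma$. For every $u$ and $y\in\mathbb R^p$,*

$$\operatorname{Var}\Big(\sum_vy_v\hat\sigma^I_{uv}\Big)\le3\sum_v\frac{y_v^2}{m_{uv}}.$$

*Proof.* By translation invariance, assume $\mathbb E\mathbf X=0$. Put

$$y^i_v=\frac{y_vS_{iu}S_{iv}}{m_{uv}},\qquad y^{ij}_v=\frac{y_vS_{iu}S_{iv}S_{ju}S_{jv}}{m_{uv}(m_{uv}-1)}.$$

Then

$$\sum_vy_v\hat\sigma^I_{uv}=\sum_iX_{iu}\langle y^i,\mathbf X_i\rangle-\sum_{i\ne j}X_{iu}\langle y^{ij},\mathbf X_j\rangle,$$

which gives unbiasedness. The two sums are uncorrelated. By the Cauchy–Schwarz inequality, the first has variance at most $\sum_i|y^i|_2^2=\sum_vy_v^2/m_{uv}$. In the second, terms with different unordered pairs $\{i,j\}$ are uncorrelated. Its variance is therefore at most $2\sum_{i\ne j}|y^{ij}|_2^2\le2\sum_vy_v^2/m_{uv}$. □

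Fix $L>0$. Let $K$ be the smallest odd integer with $K\ge32(L+2)\log p$, and put

$$Q=\lceil\log p\rceil,\qquad\lambda(t)=10\sqrt{K/t}.$$

For the construction we assume

$$n^*_{\min}\ge C_1(\log p)^3 \tag{2.2}$$

with $C_1=C_1(L)$ large. Assign each observation independently, with probability $1/2$ to a uniformly chosen one of $K$ *pilot blocks*, and otherwise to a uniformly chosen one of $3KQ$ *correction blocks*. We require, for all $u,v$,

$$m_{uv}\ge\frac{n^*_{uv}}{4K}\ \text{ in each pilot block},\qquad m_{uv}\ge\frac{n^*_{uv}}{12KQ}\ \text{ in each correction block}. \tag{2.3}$$

By Chernoff's bound, (2.3) fails with probability at most $4KQp^2\exp\{-n^*_{\min}/(48KQ)\}\le1/2$. We redraw until it holds and then regard the blocks as fixed. This uses only $\mathbf S$.

**Step 1: thresholding.** Let $\tilde\sigma_{uv}$ be the median of $\hat\sigma^I_{uv}$ over the pilot blocks. Define $\Sigma^\tau$ by

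$$\sigma^\tau_{uv}=\operatorname{sign}(\tilde\sigma_{uv})\big(|\tilde\sigma_{uv}|-\lambda(n^*_{uv})\big)_+ .$$

Its unknown residual is $\Theta=(\theta_{uv})=\Sigma-\Sigma^\tau$. Given the pilot blocks, the matrices $Y=\hat\Sigma^I-\Sigma^\tau$ from the correction blocks are independent with mean $\Theta$.

The entries of $\Theta$ are too small to detect individually. However, a row of $a$ such entries becomes detectable once about $\sqrt a$ of them are at the noise level, and sparsity limits the number of detectable rows. The remaining steps exploit this.

Divide the poorly observed pairs into the *levels*

$$E=\{(u,v):u\ne v,\ t\le n^*_{uv}<2t\},\qquad t=2^jn^*_{\min},\quad0\le j<\lceil2\log_2s\rceil.$$

Empty levels are ignored. Fix a level and write $\lambda=\lambda(t)$. If $E$ has an $s^2$-core, put $b=s^2$, $M=\emptyset$ and $\hat A=0$.

Otherwise let $b$ be the least positive integer for which $E$ has no $b$-core. Then $2\le b\le s^2$. Put $a=b^2/s^2\le b$, take $E_r,E_c$ from Lemma 2.1, and perform Steps 2 and 3. All levels use the same correction blocks.

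**Step 2: selecting entries.** Put $\zeta=100Q\lambda^2\sqrt a$ and $U_0=V_0=\{1,\dots,p\}$. In round $l=1,\dots,Q$, take $K$ fresh pairs $(Y,Y')$. Let $\hat e_{ul}$ be the median over these pairs of

$$\sum_{v\in V_{l-1}:\,(u,v)\in E_r}Y_{uv}Y'_{uv}. \tag{2.4}$$

Set

$$U_l=\{u\in U_{l-1}:\hat e_{ul}>2\zeta\},\qquad V_l=\big\{v\in V_{l-1}:\#\{u\in U_l:(u,v)\in E_r\}>b\big\}.$$

After the last round, define

$$F=\bigcup_{l=1}^QE_r\cap\big(U_l\times(V_{l-1}\setminus V_l)\big),\qquad M=(E_c\cap E_c^T)\cup F\cup F^T.$$

Each column of $F$ has at most $b$ pairs and each row at most $a$. Thus $M\subseteq E$ is symmetric and has at most $3b$ pairs per column.

**Step 3: estimating the selected entries.** Let $\phi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ act on symmetric matrices through their eigenvalues. Put

$$\nu=\lambda\sqrt{3bQ},\qquad r_0=\nu+2s\lambda,\qquad r_l=\nu+r_{l-1}/4,\qquad A_0=0.$$

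For $l=1,\dots,Q$, use $K$ fresh matrices $Y$ to compute

$$A_l=A_{l-1}+\frac{4r_{l-1}}K\sum_Y\phi\Big(\frac{Y_M-A_{l-1}}{4r_{l-1}}\Big).$$

Let $\hat A$ minimize $\|A-A_Q\|_2$, to additive accuracy $\lambda$, over symmetric $A$ with $\|A\|_1\le2\lambda\min\{b,s\}$. This is a semidefinite program.

**Definition 2.2.** *The corrected pilot estimator is $\hat\Sigma=\Sigma^\tau+\sum_{\text{levels}}\hat A$.*

All steps take polynomial time.

## 3. Convergence rates in terms of probability

Throughout this section the law belongs to $\mathcal P(s,\eta)$, and Assumption 1.1 and (2.2) hold. We use the following elementary bound on medians. If $K$ independent variables each miss an interval with probability at most $q$, their median misses it with probability at most $2^Kq^{K/2}$.

**Lemma 3.1.** *Let $\Omega$ be the event that $|\tilde\sigma_{uv}-\sigma_{uv}|\le\lambda(n^*_{uv})$ for all $u,v$.*

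*(i) $\mathbb P(\Omega^c)\le p^22^{-K/2}$ and $\mathbb E|\tilde\sigma_{uv}-\sigma_{uv}|^4\lesssim\lambda(n^*_{uv})^4$.*

*(ii) On $\Omega$,*

$$|\theta_{uv}|\le\min\{|\sigma_{uv}|,2\lambda(n^*_{uv})\}\le2\lambda(n^*_{uv})\min\{1,|\sigma_{uv}|/\eta\}, \tag{3.1}$$

*and every level satisfies*

$$\|\Theta_E\|_1\le2\lambda\min\{b,s\},\qquad\max_v\sum_{u:(u,v)\in E}\theta_{uv}^2\le4s\lambda^2. \tag{3.2}$$

*Proof.* (i) By Lemma 2.2 and (2.3), an entry from a pilot block has variance at most $12K/n^*_{uv}\le\lambda(n^*_{uv})^2/8$. Chebyshev's inequality and the bound on medians give

$$\mathbb P\{|\tilde\sigma_{uv}-\sigma_{uv}|>x\lambda(n^*_{uv})\}\le(2x^2)^{-K/2},\qquad x\ge1.$$

Both claims follow.

(ii) On $\Omega$, the value $\sigma^\tau_{uv}$ lies between $0$ and $\sigma_{uv}$ and is within $2\lambda(n^*_{uv})$ of $\sigma_{uv}$. Since $\eta\le\lambda(n^*_{uv})$, this proves (3.1). Together with (1.1), it gives $\|\Theta_E\|_1\le2s\lambda$ and the bound on squares. If $b<s$, then $a<1$, so $E_r$ is empty and each column of $E$ has fewer than $b$ pairs. Hence $\|\Theta_E\|_1\le2b\lambda$ in that case. □

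Write the off-diagonal part of $\Theta$ as $\Theta'+\Theta''$, where $\Theta'$ contains the entries with $|\sigma_{uv}|>\eta$. Each column of $\Theta'$ has at most $s$ nonzero entries, and $\|\Theta''\|_1\le s\eta$ on $\Omega$.

In the next two lemmas we condition on the pilot blocks, assume $\Omega$, and fix a level for which Steps 2 and 3 are performed. Lemma 2.2 and (2.3) give

$$\operatorname{Var}\Big(\sum_{v:(u,v)\in E}y_vY_{uv}\Big)\le Q\lambda^2|y|_2^2 \tag{3.3}$$

for every correction block and every $u$. No independence between rows is needed.

**Lemma 3.2.** *With probability at least $1-Qp2^{-K/2}$, we have $\|\Theta'_{E\setminus M}\|_2\le45\lambda\sqrt{Qb}$.*

*Proof.* If $a\le1$, then $M=E$. Suppose $a>1$.

Condition on the rounds before $l$. The statistic (2.4) has mean

$$e_{ul}=\sum_{v\in V_{l-1}:\,(u,v)\in E_r}\theta_{uv}^2.$$

It is the inner product of two independent vectors of dimension less than $a$, with the same mean and with covariance matrices bounded by $Q\lambda^2I$. Its variance is therefore at most

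$$2Q\lambda^2e_{ul}+aQ^2\lambda^4\le(e_{ul}+\zeta)^2/100.$$

By Chebyshev's inequality and the bound on medians, with the stated probability

$$|\hat e_{ul}-e_{ul}|\le(e_{ul}+\zeta)/2\quad\text{for all }u,l.$$

On this event,

$$u\in U_l\ \Rightarrow\ e_{ul}>\zeta,\qquad u\in U_{l-1}\setminus U_l\ \Rightarrow\ e_{ul}\le5\zeta. \tag{3.4}$$

We first show that all columns are eventually removed. By (3.2) and (3.4), $\zeta|U_l|\le4s\lambda^2|V_{l-1}|$. Counting the pairs of $E_r$ in $U_l\times V_l$ and using $s\sqrt a=b$, we get

$$b|V_l|\le a|U_l|\le\frac{4s\lambda^2a}{\zeta}|V_{l-1}|=\frac b{25Q}|V_{l-1}|.$$

Hence $|V_Q|\le p25^{-Q}<1$, so $V_Q$ is empty.

Now let $(u,v)\in E_r\setminus F$. The column $v$ was removed in some round $l$, and $u\notin U_l$. If $l_u\le l$ is the round in which $u$ was removed, then $v\in V_{l_u-1}$. By (3.4),

$$\sum_{v:(u,v)\in E_r\setminus F}\theta_{uv}^2\le5\zeta\quad\text{for every }u.$$

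Let $D$ be the matrix of absolute values of $\Theta'_{E_r\setminus F}$. Its columns have at most $s$ nonzero entries, so

$$|Dy|_2^2\le5\zeta\sum_u\sum_{v:D_{uv}\ne0}y_v^2\le5\zeta s|y|_2^2=500Q\lambda^2b|y|_2^2.$$

Every pair in $E\setminus M$ belongs to $E_r\setminus F$ or to its transpose. Thus $\Theta'_{E\setminus M}$ is dominated entrywise in absolute value by $D+D^T$, which proves the claim. □

**Lemma 3.3.** *With probability at least $1-2Qpe^{-K/32}$, we have $\|\hat A-\Theta_M\|_2\le8\lambda\sqrt{Qb}$.*

*Proof.* We use the following case of [12, Theorem 3.1]. If $Z_1,\dots,Z_K$ are independent symmetric $p\times p$ matrices with common mean $B$ and $\|\mathbb EZ_k^2\|_2\le r^2$, then

$$\mathbb P\Big\{\Big\|\frac{4r}K\sum_k\phi\Big(\frac{Z_k}{4r}\Big)-B\Big\|_2\ge\frac r4\Big\}\le2pe^{-K/32}. \tag{3.5}$$

Condition on Step 2. By (3.3),

$$\mathbb E|(Y_M-\Theta_M)y|_2^2\le Q\lambda^2\sum_{(u,v)\in M}y_v^2\le\nu^2|y|_2^2,$$

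so $\|\mathbb E(Y_M-\Theta_M)^2\|_2\le\nu^2$.

We show by induction that $\|A_l-\Theta_M\|_2\le r_l-\nu$. For $l=0$ this follows from (3.2). If it holds for $l-1$, then, conditionally on the earlier rounds,

$$\|\mathbb E(Y_M-A_{l-1})^2\|_2\le\nu^2+(r_{l-1}-\nu)^2\le r_{l-1}^2.$$

Outside an event of probability $2pe^{-K/32}$, (3.5) gives $\|A_l-\Theta_M\|_2\le r_{l-1}/4=r_l-\nu$.

Consequently $\|A_Q-\Theta_M\|_2\le\nu/3+2s\lambda4^{-Q}\le2\nu$. By (3.2), $\Theta_M$ is feasible in the program defining $\hat A$. Hence $\|\hat A-\Theta_M\|_2\le4\nu+\lambda\le8\lambda\sqrt{Qb}$. □

**Theorem 3.1.** *Suppose Assumption 1.1 and (2.2) hold. Uniformly over $\mathcal P(s,\eta)$, with probability $1-O(p^{-L})$, the following hold simultaneously for all $1\le\omega\le2$:*

$$\text{(i)}\quad\|\hat\Sigma-\Sigma\|_\omega\lesssim\log(2s)(\log p)^{3/2-1/\omega}\psi_\omega+s\eta;$$

$$\text{(ii)}\quad\|\hat\Sigma-\Sigma\|_\omega\lesssim s\sqrt{(\log p)/n^*_{\min}}.$$

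*Proof.* By the choice of $K$, the event $\Omega$ and the conclusions of Lemmas 3.2 and 3.3 for all levels hold with probability $1-O(p^{-L})$.

(i) The Riesz–Thorin theorem gives $\|A\|_\omega\le\|A\|_1^{2/\omega-1}\|A\|_2^{2-2/\omega}$. Combining it with (3.2) and the two lemmas, we obtain

$$\|\hat A-\Theta_M\|_\omega+\|\Theta'_{E\setminus M}\|_\omega\lesssim Q^{1-1/\omega}\lambda w_\omega(b). \tag{3.6}$$

For a level with an $s^2$-core, (3.6) follows directly from (3.2), because $w_\omega(s^2)=s$.

Each level has a $b'$-core for $b'=b-1$ or $b'=b$, with $1\le b'\le\min\{s^2,p-1\}$. Therefore $t_{b'}\le2t$ and $w_\omega(b)\le2w_\omega(b')$. It follows that $\lambda w_\omega(b)\lesssim\sqrt{\log p}\,\psi_\omega$.

Off-diagonal pairs outside all levels have $n^*_{uv}\ge s^2n^*_{\min}$. By (3.1), these pairs and the diagonal contribute at most $4\lambda(n^*_{\min})\lesssim\sqrt{\log p}\,\psi_\omega$. The matrices $\Theta''_{E\setminus M}$ have disjoint supports, so their sum has norm at most $s\eta$. Summing (3.6) over the $O(\log(2s))$ levels proves (i).

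(ii) We have $\|\hat\Sigma-\Sigma\|_1\le\|\Theta\|_1+\sum_{j\ge0}2s\lambda(2^jn^*_{\min})\lesssim s\lambda(n^*_{\min})$. For symmetric matrices, $\|\cdot\|_\omega\le\|\cdot\|_1$. □

**Remark 3.1.** Part (ii) uses only the event $\Omega$, whose probability bound needs only coordinatewise fourth moments. The correction therefore preserves the rate of [5] under the moment condition used there.

**Remark 3.2.** For the spectral norm, Lepski's method removes the need to know $s$. Let $\hat\Sigma_s$ be the estimator for sparsity $s$ and $\rho_s$ the bound in (i), which is computable and nondecreasing in $s$. Choose the least $\hat s$ such that $\|\hat\Sigma_{\hat s}-\hat\Sigma_{s'}\|_2\le2\rho_{s'}$ for all $\hat s\le s'<p$. With probability $1-O(p^{1-L})$, (i) holds for all $s'\ge s$. Then $\hat s\le s$ and $\|\hat\Sigma_{\hat s}-\Sigma\|_2\le3\rho_s$.

## 4. Minimax rates in terms of expectation

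**Theorem 4.1.** *For every pattern, every $1\le\omega\le2$ and every estimator $\check\Sigma$, some Gaussian law in $\mathcal P(s,0)$ satisfies*

$$\mathbb E\|\check\Sigma-\Sigma\|_\omega\ge c\,\frac{\Psi_\omega}{\max\{1,\Psi_2\}},$$

*where $c>0$ is an absolute constant.*

*Proof.* Let $\omega'$ be conjugate to $\omega$. Choose $\pi\in\Pi_s$ and nonnegative $x,y$ with $|x|_{\omega'},|y|_\omega\le1$ and $\sum x_u\pi_{uv}d_{uv}y_v=\Psi_\omega$. Averaging over partitions of the indices shows that there are disjoint sets $U,V$ with

$$\sum_{u\in U,\,v\in V}x_u\pi_{uv}d_{uv}y_v\ge\Psi_\omega/4. \tag{4.1}$$

Set $\pi,x,y$ to zero outside $U\times V$, $U$ and $V$, respectively. Let $A=(\pi_{uv}d_{uv})$ and $B=A+A^T$, so that $\|B\|_2=\|A\|_2\le\Psi_2$. The vector

$$z=\sum_{k\ge0}(2\Psi_2)^{-k}B^k\mathbf 1$$

is positive and satisfies $Bz\le2\Psi_2z$ coordinatewise.

*Admissible graphs.* View $G\subseteq U\times V$ as an undirected graph. Call it admissible if every vertex $u\in U\cup V$ satisfies two conditions:

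- its degree is at most $s$;
- the sum of $d_{uv}z_v$ over its neighbours $v$, with one largest term omitted, is at most $2\Psi_2z_u$.

Deleting edges preserves admissibility.

Let $W$ be the symmetric adjacency matrix of an admissible graph, with weights $d_{uv}$. Let $W_1$ retain only the omitted entry in each row. The indicator of its support lies in $\Pi_s$, so $\|W_1\|_2\le\Psi_2$. The edges omitted at neither endpoint form a symmetric nonnegative matrix $W_0$ with $W_0z\le2\Psi_2z$, so $\|W_0\|_2\le2\Psi_2$. Since $W\le W_0+W_1+W_1^T$ entrywise,

$$\|W\|_2\le4\Psi_2. \tag{4.2}$$

*The prior.* Draw edges independently with probabilities $\pi_{uv}/8$, and let $G$ have this law conditioned on admissibility. Fix a set $T$ of edges and condition on the status of all other edges. If adding all of $T$ gives an admissible graph, the edges of $T$ have their original product law. Otherwise they cannot all be present. In either case,

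$$\mathbb P\{T\subseteq G\mid\text{edges outside }T\}\le\prod_{e\in T}\pi_e/8. \tag{4.3}$$

An edge $e$ can be added to $G\setminus\{e\}$ if each of its endpoints $u$ has, in that graph, degree less than $s$ and full neighbour sum $\sum_vd_{uv}z_v\le2\Psi_2z_u$. By (4.3) and Markov's inequality, each of these four conditions fails with probability at most $1/8$. Hence

$$\mathbb P\{e\in G\}\ge\pi_e/16. \tag{4.4}$$

Take independent uniform signs $\xi_u$, $u\in U$, independent of $G$, and put

$$\epsilon=\frac1{8\max\{1,\Psi_2\}},\qquad\Delta_{uv}=\epsilon\xi_ud_{uv}\mathbf 1\{(u,v)\in G\},\qquad\Sigma=\tfrac15(2I+\Delta+\Delta^T),$$

with $\Delta$ supported on $U\times V$. By (4.2), $\|\Delta+\Delta^T\|_2\le1/2$. Thus $\Sigma$ is positive definite, $3\|\Sigma\|_2^2\le1$, and $N(0,\Sigma)\in\mathcal P(s,0)$.

*Testing one sign.* Fix $(u,v)$ with $\pi_{uv}>0$. Condition on $(u,v)\in G$, on all rows of $G$ other than $u$, and on all signs other than $\xi_u$. Let $\delta^T$ be row $u$ of $\Delta$, let $\Delta_0$ be $\Delta$ with that row set to zero, and let $\mathbf e_u$ be the $u$-th basis vector. Then

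$$5\Sigma=(I+\Delta_0+\Delta_0^T)+(I+\mathbf e_u\delta^T+\delta\mathbf e_u^T).$$

Both summands are positive definite, and the first is now known. The data can therefore be generated from an incomplete sample of $N(0,I+\mathbf e_u\delta^T+\delta\mathbf e_u^T)$ by adding independent noise of known law and rescaling. It suffices to study this simpler sample. Write $f_\delta$ for its density.

For symmetric $B_1,B_2$ of spectral norm at most $1/2$, Gaussian integration shows that the likelihood ratios of $N(0,I+B_1)$ and $N(0,I+B_2)$ have inner product $\det(I-B_1B_2)^{-1/2}$ under $N(0,I)$. Apply this to the observed coordinates of each observation. For two possible rows $\delta,\delta'$ with the same sign and supports $G_u,G'_u$,

$$\int\frac{f_\delta f_{\delta'}}{f_0}=\prod_{i=1}^n\Big(1-\sum_kS_{iu}S_{ik}\delta_k\delta'_k\Big)^{-1}\le\exp\big(2\epsilon^2|G_u\cap G'_u|\big). \tag{4.5}$$

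Here we used that each inner sum lies in $[0,1/4]$ and that $n^*_{uk}d_{uk}^2\le1$.

Let $G_u,G'_u$ be conditionally independent copies, and put $h=e^{2\epsilon^2}-1$. Expanding over subsets of their intersection and using (4.3),

$$\mathbb E(1+h)^{|G_u\cap G'_u|}\le(1+h)\prod_{k\ne v}(1+h\pi_{uk}^2)\le e^{2h}<5/4.$$

For either value of $\xi_u$, the mixture of the $f_\delta$ thus has $\chi^2$ divergence at most $1/4$ from $f_0$, and total variation distance at most $1/4$ from it. The two mixtures are within $1/2$ of each other. Every estimate $\hat\xi_u$ consequently satisfies

$$\mathbb P\{\hat\xi_u\ne\xi_u\mid(u,v)\in G\}\ge1/4. \tag{4.6}$$

*The loss.* Take $\hat\xi_u=\operatorname{sign}(\check\Sigma y)_u$, with $\operatorname{sign}0=1$. Since $(\Sigma y)_u=(\Delta y)_u/5$ for $u\in U$,

$$\|\check\Sigma-\Sigma\|_\omega\ge\sum_ux_u|(\check\Sigma y-\Sigma y)_u|\ge\frac\epsilon5\sum_{u,v}x_ud_{uv}y_v\mathbf 1\{(u,v)\in G,\ \hat\xi_u\ne\xi_u\}.$$

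By (4.1), (4.4) and (4.6), the Bayes risk is at least $\epsilon\Psi_\omega/1280$. □

**Theorem 4.2.** *Suppose Assumption 1.1 holds.*

*(i) Under (2.2), the corrected pilot estimator with $L=8$ satisfies, for all $1\le\omega\le2$,*

$$\sup_{\mathcal P(s,\eta)}\big(\mathbb E\|\hat\Sigma-\Sigma\|_\omega^2\big)^{1/2}\lesssim\log(2s)(\log p)^{3/2-1/\omega}\psi_\omega+s\eta.$$

*(ii) If also $\Psi_2\le1$, then for all $1\le\omega\le2$,*

$$\Psi_\omega\lesssim R_\omega\lesssim\log(2s)(\log p)^{3/2}\Psi_\omega.$$

*(iii) The bounds (1.2) hold with no condition on the pattern.*

*Proof.* (i) On every outcome,

$$\|\hat\Sigma-\Sigma\|_\omega\le\sum_{u,v}\big(|\tilde\sigma_{uv}-\sigma_{uv}|+\lambda(n^*_{uv})\big)+Cs\lambda(n^*_{\min}).$$

By Lemma 3.1(i), the fourth moment of the right side is $O(p^8\lambda(n^*_{\min})^4)$. The exceptional event in Theorem 3.1 has probability $O(p^{-8})$. By the Cauchy–Schwarz inequality, it adds $O(\lambda(n^*_{\min}))=O(\sqrt{\log p}\,\psi_\omega)$ to the root mean square error.

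(ii) Combine (i), (2.1) and Theorem 4.1.

(iii) The lower bound is Theorem 4.1. The zero estimator gives $R_2\le1$. If (2.2) holds, the upper bound follows from this, (i) and (2.1). If (2.2) fails, a matrix $\pi$ with a single entry equal to one shows that $\Psi_2\gtrsim(\log p)^{-3/2}$, and $R_2\le1$ suffices. □

**Remark 4.1.** Up to logarithms, the risk depends on the pattern only through the counts $n^*_{uv}$, and it is the same for Gaussian data as under Assumption 1.2. The condition $p\ge(n^*_{\min})^\xi$, used for expectation bounds in [4, 5], is not needed. Some logarithm in (1.2) is unavoidable: for complete data in the range considered in [2], $R_2\asymp\sqrt{\log p}\,\Psi_2$.

**Remark 4.2.** The class used in [4, 5] is

$$\mathcal H(s)=\Big\{\Sigma>0:\max_v\sum_u\min\Big\{\sqrt{\sigma_{uu}\sigma_{vv}},\frac{|\sigma_{uv}|}{\sqrt{(\log p)/n}}\Big\}\le s\Big\}.$$

Suppose $s^2<p$ and, as in [5], $\min_u\sigma_{uu}\ge\gamma$, where $0<\gamma\le2/5$ is fixed. Under Assumption 1.2, Theorem 4.2(ii) and (iii) also hold over this class, with constants depending on $\gamma$.

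Indeed, the class contains the matrices used in Theorem 4.1. Its members satisfy (1.1) with sparsity $\min\{\lceil s/\gamma\rceil,p-1\}$ and $\eta=\sqrt{(\log p)/n}$. Multiplying $s$ by $C\ge1$ multiplies $\Psi_\omega$ by at most $C$. Finally, the choice $\pi_{uv}=s/(p-1)$ for $u\ne v$ gives $\Psi_\omega\ge s/\sqrt n$, so the term $s\eta$ is absorbed.

## 5. Rates for specific patterns

When the variables can be ordered by how well they are observed, the rate has a closed form. Write $a_b=\lceil b^2/s^2\rceil$, so that $a_b\le b$ for $b\le s^2$.

**Corollary 5.1.** *Suppose (2.2) holds and $N_{uv}/2\le n^*_{uv}\le2N_{uv}$ for $u<v$, where $N_{uv}$ is nondecreasing in each index. Put*

$$r^*=\max_{b\le\min\{s^2,p-1\}}\sqrt{b/N_{a_b,\,b+1}}.$$

*Then $\min\{1,r^*\}\lesssim R_2\lesssim\log(2s)(\log p)\,r^*$.*

*Proof.* Let $(U,V)$ be a $b$-core and $u=\max U\ge b$. Row $u$ of the core contains a pair $(u,v)$ with $v\ge a_b$. If $u=b$, then $U=\{1,\dots,b\}$ and $v$ is paired with all of $U$, so $v>b$. In every case $\min\{u,v\}\ge a_b$ and $\max\{u,v\}\ge b+1$. Hence $t_b\ge N_{a_b,b+1}/2$ and $\psi_2\lesssim r^*$.

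Conversely, let $\pi$ equal $a_b^{-1/2}$ on the off-diagonal pairs of $\{1,\dots,b+1\}\times\{1,\dots,a_b\}$ and zero elsewhere. Then $\pi\in\Pi_s$ and $\|\pi\|_2\ge b/\sqrt{b+1}$. All these pairs have $n^*_{uv}\le2N_{a_b,b+1}$, so $\Psi_2\ge r^*/2$. Apply Theorems 4.1 and 4.2(i). □

**Example 5.1** (Independent missingness). Let entries be observed independently, variable $u$ with probability $q_u$, where $q_1\le\dots\le q_p$ and $nq_1q_2\gg(\log p)^3$. With high probability the corollary applies with $N_{uv}=nq_uq_v$, and

$$r^*=\max_{b\le\min\{s^2,p-1\}}\sqrt{\frac b{n\,q_{a_b}\,q_{b+1}}}.$$

**Example 5.2** (Monotone missingness). Let variable $u$ be recorded in the first $n_u$ observations, where $n_1\le\dots\le n_p$ and $p>s^2$. Then

$$r^*\asymp\max_{m\le s^2}\frac{s^{1/2}m^{1/4}}{\sqrt{n_m}}.$$

The upper bound uses $b\le s\sqrt{a_b}$, and the lower bound uses $b=\lfloor s\sqrt m\rfloor$.

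A special case is two-phase sampling. The first $m\le s$ variables are recorded only in the first $t$ observations, and the others in all $n\ge s^2t$ observations. For $p\ge2s^2$ this gives

$$r^*\asymp s^{1/2}m^{1/4}/\sqrt t. \tag{5.1}$$

Call an estimator *pairwise* if its $(u,v)$ entry depends only on $\mathbf S$ and the observed values of variables $u$ and $v$. With deterministic tuning constants, this includes the adaptive thresholding estimator of [4] and the thresholded Huber and truncated mean estimators of [5].

**Proposition 5.1.** *Consider this two-phase pattern.*

*(i) Every pairwise estimator has root mean square spectral error at least $c\min\{1,\sqrt{sm/t}\}$ at some Gaussian law in $\mathcal P(s,0)$.*

*(ii) If Assumption 1.2 is replaced by $\max_u\mathbb EX_u^4\le1$, the minimax spectral risk over all estimators is at least $c\sqrt{sm/t}$.*

*Proof.* (i) Let $r$ be the maximal Gaussian risk of $\check\Sigma$, and let $\mathbb E_0$ refer to $N(0,I/3)$. The Euclidean norm of a row is at most the spectral norm, so $\sum_{u\le m<v}\mathbb E_0\check\sigma_{uv}^2\le mr^2$. Since $p-m\ge sm$, some set $T$ of $s$ indices above $m$ satisfies

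$$\sum_{u\le m,\,v\in T}\mathbb E_0\check\sigma_{uv}^2\le r^2.$$

Put $\delta=\frac12\min\{t^{-1/2},(sm)^{-1/2}\}$. Let $\mathbb E_1$ refer to the Gaussian law obtained by placing covariance $\delta/3$ on $\{1,\dots,m\}\times T$ and its transpose. This law belongs to $\mathcal P(s,0)$.

As in (4.5), the likelihood ratio for the observed values of one pair in this block has second moment $(1-\delta^2)^{-t}\le2$. Thus $(\mathbb E_1\check\sigma_{uv})^2\le2\mathbb E_0\check\sigma_{uv}^2$, and this block of $\mathbb E_1\check\Sigma$ has Frobenius norm at most $\sqrt2r$. The true block has spectral norm $\delta\sqrt{sm}/3$. Jensen's inequality gives $r\ge\delta\sqrt{sm}/3-\sqrt2r$, which proves (i).

(ii) Let $g$ be the indicator vector of $\lceil m/2\rceil$ of the first $m$ indices, and $g'$ that of $\lceil s/2\rceil$ indices above $m$. Let $Z=\pm(2t)^{1/4}$ with probability $1/(4t)$ each, and $Z=0$ otherwise. The two laws $\mathbf X=Z(g'\pm g)$ satisfy the moment bound and have at most $s$ nonzero off-diagonal covariances per row.

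With probability at least $1/2$, $Z$ vanishes in all of the first $t$ observations, and the two incomplete samples then coincide. Their covariance matrices differ in spectral norm by $2|g|_2|g'|_2/\sqrt{2t}\ge\sqrt{sm/(2t)}$. The triangle inequality on this event proves (ii). □

**Remark 5.1.** Take $m=s$. By (5.1), a subsample of size $t\approx s^{3/2}$ is necessary and sufficient for small spectral error, up to logarithms. Pairwise estimators need $t\gtrsim s^2$, even for Gaussian data. No choice of pairwise pilot, thresholding function or deterministic threshold can close this gap.

## 6. Conclusions

For every missingness pattern, $\min\{1,\Psi_2\}$ is the minimax spectral norm rate for sparse covariance estimation under Assumption 1.2, up to a factor $\log(2s)(\log p)^{3/2}$. When $\Psi_2\le1$ and (2.2) holds, one polynomial-time estimator attains the corresponding rates in all $\ell_\omega$ operator norms. It keeps the guarantee of thresholded pilot estimators and can improve on them by a power of $s$.

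We have not determined the exact logarithmic factors. The rates for each pattern over $\ell_q$ balls, or under coordinatewise moments alone, are also left open.

## References

1. P. J. Bickel, E. Levina, Covariance regularization by thresholding, *Ann. Statist.*, **36** (2008), 2577–2604.
2. T. T. Cai, H. H. Zhou, Optimal rates of convergence for sparse covariance matrix estimation, *Ann. Statist.*, **40** (2012), 2389–2420.
3. M. Avella-Medina, H. S. Battey, J. Fan, Q. Li, Robust estimation of high-dimensional covariance and precision matrices, *Biometrika*, **105** (2018), 271–284.
4. T. T. Cai, A. Zhang, Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data, *J. Multivariate Anal.*, **150** (2016), 55–74.
5. H. Li, J. Wang, Pilot estimators for a kind of sparse covariance matrices with incomplete heavy-tailed data, *AIMS Math.*, **8** (2023), 21439–21462.
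6. K. Lounici, High-dimensional covariance matrix estimation with missing observations, *Bernoulli*, **20** (2014), 1029–1058.
7. E. Pavez, A. Ortega, Covariance matrix estimation with non uniform and data dependent missing observations, arXiv:1910.00667.
8. S. Park, X. Wang, J. Lim, Estimating high-dimensional covariance and precision matrices under general missing dependence, arXiv:2006.04632.
9. P. Abdalla, Covariance estimation under missing observations and $L_4-L_2$ moment equivalence, *Electron. J. Stat.*, **18** (2024), 2665–2686.
10. Yu. I. Ingster, I. A. Suslina, *Nonparametric goodness-of-fit testing under Gaussian models*, New York: Springer, 2003.
11. E. Levina, R. Vershynin, Partial estimation of covariance matrices, *Probab. Theory Related Fields*, **153** (2012), 405–419.
12. S. Minsker, Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries, *Ann. Statist.*, **46** (2018), 2871–2903. Theorem numbering as in arXiv:1605.07129.
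13. S. X. Chen, Y. L. Qin, A two-sample test for high-dimensional data with applications to gene-set testing, *Ann. Statist.*, **38** (2010), 808–835.
14. T. T. Cai, M. Yuan, Adaptive covariance matrix estimation through block thresholding, *Ann. Statist.*, **40** (2012), 2014–2042.
15. S. B. Seidman, Network structure and minimum degree, *Social Networks*, **5** (1983), 269–287.
16. L. Barenboim, M. Elkin, Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition, *Distrib. Comput.*, **22** (2010), 363–379.

## Appendix

It remains to prove (2.1). The argument extracts a nearly regular subgraph from a core.

**Proposition A.1.** *For every pattern and $1\le\omega\le2$, we have $\psi_\omega\lesssim(\log p)^{1/\omega}\Psi_\omega$.*

*Proof.* Put $\beta=1/\omega\in[1/2,1]$. Fix $b\le\min\{s^2,p-1\}$ and let $a=\lceil b^2/s^2\rceil$. Let $(U,V)$ be a $b$-core of $H=\{(u,v):u\ne v,\ n^*_{uv}\le t_b\}$.

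Let $\Lambda$ be the largest $\ell_\omega$ operator norm of the indicator matrix of a set $F\subseteq H$ with at most $a$ pairs per row and $b$ pairs per column. If such a set lies in $U'\times V'$, Hölder's inequality gives

$$|F|\le\Lambda|U'|^{1-\beta}|V'|^\beta. \tag{A.1}$$

Suppose first that $a|U|\ge b|V|$. Keep exactly $a$ pairs in each row of the core, and let $k_v$ be the resulting column counts. Columns with $k_v<b/2$ contain at most half of the $a|U|$ pairs. The other columns fall into at most $h=\log_2p+2$ classes

$$2^{j-1}b\le k_v<2^jb,\qquad j\ge0.$$

Choose a class $V'$ containing $N\ge a|U|/(2h)$ pairs, and put $q=2^{-j}$ for its index $j$. Then $|V'|\le2qN/b$.

Form $U'$ by retaining each row independently with probability $q$. The remaining count $Z_v$ of a column $v\in V'$ is binomial with mean $\mu_v=qk_v<b$. Since $\min\{x,b\}\ge x-x^2/(4b)$,

$$\mathbb E\min\{Z_v,b\}\ge\mu_v-\frac{\mu_v+\mu_v^2}{4b}\ge\frac{\mu_v}2.$$

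Trim each column to $\min\{Z_v,b\}$ pairs, apply (A.1), and take expectations. Jensen's inequality gives

$$\frac{qN}2\le\Lambda(q|U|)^{1-\beta}|V'|^\beta\le\Lambda\Big(\frac{2hqN}a\Big)^{1-\beta}\Big(\frac{2qN}b\Big)^\beta.$$

Hence $\Lambda\ge\frac14(a/h)^{1-\beta}b^\beta$. If $a|U|<b|V|$, the same argument with rows and columns exchanged gives $\Lambda\ge\frac14a^{1-\beta}(b/h)^\beta$. As $\beta\ge1/2$, in both cases

$$\Lambda\ge\tfrac14h^{-\beta}a^{1-\beta}b^\beta.$$

For a maximizing set $F$, let $\pi$ equal $a^{-1/2}$ on $F$ and zero elsewhere. Its row sums are at most $\sqrt a\le s$, its column sums are at most $b/\sqrt a\le s$, and its rows have Euclidean norm at most one. So $\pi\in\Pi_s$. Using $\sqrt a\le\sqrt2\,b/\min\{b,s\}$, we conclude that

$$\Psi_\omega\ge\frac\Lambda{\sqrt{a\,t_b}}\gtrsim h^{-\beta}\frac{\min\{b,s\}^{2\beta-1}b^{1-\beta}}{\sqrt{t_b}}=h^{-\beta}\frac{w_\omega(b)}{\sqrt{t_b}}.$$

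Maximizing over $b$ completes the proof. □
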